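# Exchange Numbers and Approximate Equilibria in Weighted Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the players' strategy spaces govern the existence of approximate pure Nash equilibria ($\alpha$-PNE) in weighted congestion games with nondecreasing costs. To a set system $\mathcal S$ we assign an integer $\kappa(\mathcal S)$: the largest number of resources that a single resource can replace. For games in which every player's strategy set is an arbitrarily placed copy of $\mathcal S$, we show that $\kappa(\mathcal S)$ is the exact existence threshold. A $\kappa(\mathcal S)$-PNE always exists. For every $1\le\alpha<\kappa(\mathcal S)$, an $\alpha$-PNE may fail to exist and deciding existence is NP-hard, even for polynomial costs of degree $O(\kappa\log^2\kappa)$.

The case $\kappa=1$ is the matroid characterization of Ackermann, Röglin and Vöcking. It follows that no strategy space has a threshold strictly between $1$ and $2$, and that the threshold for strategies of size at most $r$ is exactly $r$. Finally, for general nondecreasing costs we show that the threshold for games with $m$ resources is $\Theta(m)$. The lower bounds available before were $\Omega(r/\log r)$ and $\Omega(m/\log m)$.

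## 1 Introduction

In a *weighted congestion game*, each player selects a set of resources and pays the sum of their costs. The cost of a resource grows with the total weight of its users. Such games need not have a pure Nash equilibrium, so one looks for an *$\alpha$-approximate* equilibrium ($\alpha$-PNE), in which no player can reduce her cost by a factor larger than $\alpha$.

The value of $\alpha$ needed for existence has mostly been studied in terms of the cost functions or the number of players. Christodoulou, Gairing, Giannakopoulos, Poças and Waldmann [3] showed that no constant suffices in general. In their instances, a deviating player may have to give up many resources at once. At the other extreme, if players can always exchange resources one for one, exact equilibria exist [1]. What happens in between? Can the best possible $\alpha$ be read off from the strategy space alone?

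### 1.1 Related Work

Rosenthal [11] proved that unweighted congestion games have exact equilibria. Weighted games may have none [6], and deciding existence is NP-hard [4]. Harks and Klimm [8] characterized the sets of continuous cost functions that guarantee existence. The work closest to our question is that of Ackermann, Röglin and Vöcking [1]. They proved that exact equilibria exist when strategy sets consist of the bases of matroids. They also showed that this condition is maximal if the strategy sets of different players may be interweaved arbitrarily.

For polynomial costs of degree $d$, a $d$-PNE always exists [2]. The nonexistence bound of about $1.153$ from [7] was raised to $\Omega(\sqrt d/\log d)$ in [3], together with NP-hardness. For general costs, [3] shows that $n$-player games have $n$-PNE, and gives games without $\alpha$-PNE for $\alpha<\Phi_{n-1}\sim n/\ln n$. These games have $2n$ resources and strategies of size at most $n$. They therefore give lower bounds of $\Omega(r/\log r)$ for strategies of size $r$ (the golden ratio for $r=2$), and of $\Omega(m/\log m)$ for $m$ resources. We know of no better earlier bounds.

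If players pay only for their most expensive resource, exact equilibria exist by a lexicographic argument [9]. This immediately gives $r$-PNE for strategies of size at most $r$. Bounds in terms of strategy size also appear in [5], for unweighted games with mixed objectives. For a fixed set of resources, [12] obtains $(1+o(1))$-PNE in large populations, under assumptions that include bounded weight ratios and subexponential costs.

### 1.2 Our Results and Techniques

In Section 2 we define the *exchange number* $\kappa$ of a strategy space. In Section 3 we show that every weighted congestion game with nondecreasing costs has a profile in which each player is within her own exchange number of a best response (Theorem 1). This gives small factors even for some games with arbitrarily large strategies (Corollary 1). The proof combines the lexicographic potential of [1] with the standard analysis of the worst-out greedy algorithm [10].

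Our main result, in Section 4, is that this bound is tight for *every* strategy space, provided that its copies may be interweaved arbitrarily, as in [1] (Theorem 2). Polynomial costs suffice, and their degree $O(\kappa\log^2\kappa)$ does not depend on how close $\alpha$ is to $\kappa$.

The idea is amplification. A player who can trade $k$ resources of cost $M$ for one resource can be forced to accept a cost of almost $kM/\alpha$ on it. For $\alpha<k$ this exceeds $M$, so a deep tree of such players turns a weak incentive into a strong one. We feed the output of the tree back to its input, negated. The interplay of heavy and light players is inspired by [3], and the use of players as gates by [3, 13]. As a by-product, the nonexistence bound of [3] for degree $d$ improves to $\Omega(d/\log^2 d)$.

In Section 5 we prove NP-hardness for every fixed strategy space and every factor below its exchange number (Theorem 3). As in [3, 4], we attach an NP-hard problem to a nonexistence instance. The black-box reduction of [3] changes the strategy spaces, so we give a new one that preserves them.

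In Section 6 we show that, for general costs, the threshold is linear in the number of resources (Theorem 4). Trees use too many resources for this purpose. We instead build an improvement cycle that reuses resources, and add a *clock* player who destabilizes all profiles off the cycle.

## 2 Model and Notation

A *weighted congestion game* has a finite set $E$ of resources and a finite set of players. Resource $e$ has a nondecreasing cost function $c_e:\mathbb R_{>0}\to\mathbb R_{\ge0}$. Player $i$ has a weight $w_i>0$ and a nonempty strategy set $S_i\subseteq 2^E$. In a profile $\mathbf s$, the load of $e$ is $x_e(\mathbf s)=\sum_{i:e\in s_i}w_i$, and player $i$ pays $C_i(\mathbf s)=\sum_{e\in s_i}c_e(x_e(\mathbf s))$. The game is *polynomial of degree $d$* if all costs are polynomials of degree at most $d$ with nonnegative coefficients.

Given the strategies of the others, the *price* of $X\subseteq E$ for player $i$ is
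$$P_i(X)=\sum_{e\in X}c_e\Big(w_i+\sum_{j\ne i:\,e\in s_j}w_j\Big).$$
We write $P_i(e)$ for $P_i(\{e\})$ and drop $i$ when it is clear. For $\alpha\ge1$, a move to $s_i'$ is *$\alpha$-improving* if $P_i(s_i)>\alpha P_i(s_i')$. An *$\alpha$-PNE* is a profile without such moves. The *threshold* of a class of games is the infimum of all $\alpha\ge 1$ for which every game in the class has an $\alpha$-PNE.

**Strategy Spaces.** A *strategy space* is a nonempty family $\mathcal S$ of subsets of a finite set $U$. In an *$\mathcal S$-game*, each $S_i$ is the image of $\mathcal S$ under an injection $U\to E$, which may depend on $i$.

We write $X+b$ and $X-a$ for adding and removing an element. A set is *feasible* if it contains a member of $\mathcal S$. A set $A$ is *irredundant over* $Z$ if $Z\cup A$ is feasible but $Z\cup(A-a)$ is infeasible for every $a\in A$.

For $j\ge1$, a *$j$-exchange* is a triple $(A,b,Z)$ such that
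$$|A|=j,\qquad b\notin A,\qquad A\text{ is irredundant over }Z,\qquad Z+b\text{ is feasible}.$$
The sets $A$, $\{b\}$ and $Z$ are then pairwise disjoint, and $Z$ is infeasible. The **exchange number** $\kappa(\mathcal S)$ is the largest $j$ for which a $j$-exchange exists, or $1$ if there is none. The case $j=2$ is essentially the $(1,2)$-exchange of [1].

**Lemma 1.** *If $A$ is irredundant over $Z$ and $Z\cup B$ is feasible, then $|A|\le\kappa(\mathcal S)\,|B|$.*

*Proof.* We use induction on $|B|$. If $B=\emptyset$, then $Z$ is feasible and so $A=\emptyset$. Otherwise pick $b\in B$, and let $A'\subseteq A$ be minimal such that $(Z+b)\cup A'$ is feasible. Then $A'$ is irredundant over $Z+b$, so $|A'|\le\kappa(\mathcal S)(|B|-1)$ by induction.

It remains to show $|A\setminus A'|\le\kappa(\mathcal S)$. If $b\in A$, the irredundance of $A$ forces $A'+b=A$. If $b\notin A$ and $A'\neq A$, then $(A\setminus A',\,b,\,Z\cup A')$ is an exchange. ∎

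**Lemma 2.** *We have $\kappa(\mathcal S)=1$ if and only if the inclusion-minimal members of $\mathcal S$ are the bases of a matroid.*

*Proof.* In a matroid the feasible sets are the spanning sets. If $Z+b$ is spanning, the rank of $Z$ is at most one short of full. So a set irredundant over $Z$ has at most one element.

Conversely, let $\kappa(\mathcal S)=1$. The minimal members are irredundant over $\emptyset$, so they have equal size by Lemma 1. Take minimal members $S,S'$ and $a\in S\setminus S'$. Choose $B\subseteq S'$ irredundant over $S-a$. It is nonempty, and since $(S-a)+a$ is feasible, Lemma 1 gives $B=\{b\}$ with $b\in S'\setminus S$. The set $S-a+b$ is feasible and has size $|S|$, so it is a minimal member. This is the basis exchange axiom. ∎

**Computational Complexity.** Games given as input have rational weights and coefficients, and explicitly listed strategies. The space $\mathcal S$, the degree and the factor $\alpha$ are fixed.

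## 3 Existence

**Theorem 1.** *Every weighted congestion game with nondecreasing costs has a profile $\mathbf s$ such that*
$$C_i(\mathbf s)\le\kappa(S_i)\cdot C_i(s_i',\mathbf s_{-i})\qquad\text{for all players $i$ and all }s_i'\in S_i.$$
*In particular, every $\mathcal S$-game has a $\kappa(\mathcal S)$-PNE.*

*Proof.* Give resource $e$ the *label* $(c_e(x_e),x_e)$, or $(0,0)$ if it is unused, and compare labels lexicographically. A label is strictly increasing in the load. Let $\mathbf s$ be a profile whose list of labels, sorted in nonincreasing order, is lexicographically smallest.

Fix a player $i$ and $t>0$, and let $Z_t=\{e:P_i(e)<t\}$. We claim that $A=s_i\setminus Z_t$ is irredundant over $Z_t$. Otherwise, some strategy $\tilde s_i$ lies in $Z_t\cup(A-a)$ for some $a\in A$. Let $\lambda$ be the largest label in $s_i\setminus\tilde s_i$. Its first coordinate is at least $t$, because $a\in s_i\setminus\tilde s_i$.

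Let $i$ move to $\tilde s_i$. The labels in $s_i\setminus\tilde s_i$ strictly decrease. The resources in $\tilde s_i\setminus s_i$ lie in $Z_t$, so their labels stay below $\lambda$. Hence the labels above $\lambda$ are unchanged, and $\lambda$ occurs fewer times. This contradicts the choice of $\mathbf s$ and proves the claim.

By Lemma 1, $|s_i\setminus Z_t|\le\kappa(S_i)\,|s_i'\setminus Z_t|$ for every $s_i'\in S_i$. Therefore
$$P_i(s_i)=\int_0^\infty|s_i\setminus Z_t|\,dt\le\kappa(S_i)\int_0^\infty|s_i'\setminus Z_t|\,dt=\kappa(S_i)\,P_i(s_i').\qquad∎$$

**Corollary 1.** *Let $r\ge1$. A weighted congestion game with nondecreasing costs has an $r$-PNE in each of the following cases.*

1. *Every strategy has at most $r$ resources.*
2. *Each player has a set of tasks, each resource serves at most $r$ of her tasks, and her strategies are the sets that serve all of them.*
3. *The resources are the edges of an undirected multigraph with no cycle longer than $r+1$, and each player's strategies are the minimal edge sets connecting her terminal pairs.*

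*Proof.* Let $(A,b,Z)$ be an exchange. We show $|A|\le r$.

In case 1, any strategy inside $Z\cup A$ contains $A$. In case 2, $Z$ leaves at most $r$ tasks unserved, and each element of $A$ is the only one in $A$ to serve one of these. In case 3, every pair not connected by $Z$ has its terminals in the two components of $Z$ joined by $b$. After contracting $Z$, the set $A$ is therefore a path between the ends of $b$. So $A+b$ extends to a cycle of the graph. ∎

For example, if every player chooses an edge cover of a graph, a $2$-PNE exists however large the covers are.

## 4 The Nonexistence Gadget

Throughout this section and the next, fix a strategy space $\mathcal S$, an integer $k$ with $2\le k\le\kappa(\mathcal S)$, and a real $\alpha\in[1,k)$.

**Gates.** Moving elements from $A$ to $Z$ shows that $\mathcal S$ has a $j$-exchange $(A,b,Z)$ for every $1\le j\le k$. Let $I$ be a set of $j$ resources and let $o\notin I$ be another resource. A *gate with inputs $I$ and output $o$* is a player whose copy of $\mathcal S$ is placed as follows, in the manner of [1]:

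- $A$ is mapped onto $I$, and $b$ to $o$;
- $Z$ is mapped to private resources of cost zero;
- all other elements are mapped to private *blocked* resources.

A blocked resource has a constant cost larger than $k$ times the sum of the maximum possible costs of all non-blocked resources.

By the definition of an exchange, every strategy without blocked resources contains $o$ or all of $I$. Moreover, up to zero-cost resources, both $I$ and $\{o\}$ are strategies. Hence the cheaper of these two is always a best response.

**Lemma 3.** *In an $\alpha$-PNE, every gate uses $o$ or all of $I$. Moreover:*

- **(on)** *if $P(I)>\alpha P(o)$, she uses $o$;*
- **(off)** *if $P(o)>\alpha P(I)$, she does not use $o$.*

*Proof.* A gate on a blocked resource has an $\alpha$-improving move to $\{o\}$, which gives the first statement. A gate violating (on) pays at least $P(I)$ and has such a move to $\{o\}$. A gate violating (off) pays at least $P(o)$ and has such a move to $I$. ∎

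A gate may use her output together with some of her inputs. The arguments below allow for this.

**Parameters.** Let
$$L=\lceil\log_2(12k)\rceil,\qquad D=L\,\lceil\log_2(2k^2)\rceil,\qquad d=d(k)=4kD=O(k\log^2k).$$
We have $L\ge5$ and $2^D\ge(2k^2)^L$. Since $(4/3)^3>2$ and $e^{4k/(2k+1)}\ge e^{8/5}>4$, it follows that
$$\left(\tfrac32\right)^D\ge\left(\tfrac43\right)^D\ge2k^2,\qquad 3^D\ge(2k^2)^L,\qquad\left(\tfrac{2k}{2k+1}\right)^{d}\le4^{-D}.\tag{1}$$

For a positive integer $h$, put $T=hL+1$. Let $M_0<M_1<\dots<M_{T-1}$ be equally spaced, with
$$M_0=2^D/k,\qquad M_{T-1}=2\cdot3^D.$$
The endpoints do not depend on $h$. So we can fix $h$ large enough that
$$kM_{t-1}>\alpha M_t\quad(1\le t\le T-1)\qquad\text{and}\qquad3k\cdot2^{-h}\le\tfrac1{2D}.\tag{2}$$

**Players.** Take a complete $k$-ary tree with the leaves in layer $0$ and the root in layer $T$. There is a resource $e_v$ for each non-root node $v$, and there are two further resources $q$ and $z$. Every node is a gate, and there is one more gate, the *inverter*.

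| Gate | Inputs | Output | Weight |
|---|---|---|---|
| leaf $v$ | $q$ | $e_v$ | $w_0$ |
| node $v$ in layer $0<t<T$ | outputs of her $k$ children | $e_v$ | $w_t$ |
| root | outputs of her $k$ children | $q$ | $w_T=1$ |
| inverter | $q$ | $z$ | $2$ |

For $t<T$, let $w_t=3w_{t+1}$ if $L$ divides $t$, and $w_t=w_{t+1}/(2k)$ otherwise. The total weight of the leaves is
$$\Lambda=k^T\cdot3^{h+1}(2k)^{-h(L-1)}=3k\left(\frac{3k}{2^{L-1}}\right)^h\le3k\cdot2^{-h}\le\frac1{2D}.$$
Consequently,
$$(x+\Lambda)^D\le2x^D\qquad\text{for all }x\ge1.\tag{3}$$

**Costs.** Resource $q$ has cost $x^D$, and $z$ has the constant cost $K=2k\cdot2^D$. For $0\le j\le L$ let $\varepsilon_j=(2k^2)^j4^{-D}$. By (1), $\varepsilon_j\le(3/4)^D<1$. For a node $v$ in layer $t<T$, with $j=t\bmod L$, the cost of $e_v$ is
$$c_t(x)=\begin{cases}M_t\left(\dfrac{x}{w_t+w_{t+1}}\right)^{D},&j=0,\\[3mm] M_t\left(\varepsilon_j+(1-\varepsilon_j)\left(\dfrac{x}{w_t+w_{t+1}}\right)^{d}\right),&j\ne0.\end{cases}$$
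This defines a polynomial $\mathcal S$-game $\mathcal G$ of degree $d$ with rational data.

**Properties of the Gadget.** Only $v$ and her parent can use $e_v$. Its cost is $M_t$ if both do, $\beta_t=c_t(w_t)$ if only $v$ does, and $\pi_t=c_t(w_{t+1})>0$ if only the parent does.

The two kinds of layers serve different purposes. Layers with heavier parents make the leaves negligible on $q$, but they let the ratio $\pi_t/M_t$ grow. Layers with lighter parents make this ratio small again.

**Lemma 4.** *We have $\beta_0\ge2k$ and $k^2\pi_{T-1}\le1$. Also, $\beta_t\ge k^2\pi_{t-1}$ for $1\le t\le T-1$.*

*Proof.* If $L$ divides $t$, then
$$\beta_t=(3/4)^DM_t\ge\varepsilon_LM_t\qquad\text{and}\qquad\pi_t=4^{-D}M_t=\varepsilon_0M_t.$$
This applies to $t=0$ and $t=T-1$. Hence, by (1), $\beta_0=(3/2)^D/k\ge2k$ and $k^2\pi_{T-1}=2k^2(3/4)^D\le1$.

If $j=t\bmod L$ is nonzero, then $\beta_t\ge\varepsilon_jM_t$. By (1), also $\pi_t\le(\varepsilon_j+4^{-D})M_t\le2\varepsilon_jM_t$.

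Now let $1\le t\le T-1$, and choose $j\in\{1,\dots,L\}$ with $j\equiv t\pmod L$. Then
$$\beta_t\ge\varepsilon_jM_t\ge k^2\cdot2\varepsilon_{j-1}M_{t-1}\ge k^2\pi_{t-1}.\qquad∎$$

**Theorem 2.** *Let $\mathcal S$ be a strategy space, $k$ an integer with $2\le k\le\kappa(\mathcal S)$, and $1\le\alpha<k$. There is a polynomial $\mathcal S$-game of degree $d(k)=O(k\log^2k)$ without an $\alpha$-PNE.*

*Proof.* Suppose that $\mathcal G$ has an $\alpha$-PNE.

*Case 1: The inverter uses $q$.* We show, layer by layer, that every node uses her output. In each step we apply (on).

- A leaf $v$ has $P(q)\ge2^D=kM_0$ and $P(e_v)\le M_0$.
- A node $v$ in layer $0<t<T$, whose children use their outputs, has $P(I)=kM_{t-1}>\alpha M_t\ge\alpha P(e_v)$ by (2).
- The root has $P(I)=k\cdot2\cdot3^D$, while $P(q)\le(3+\Lambda)^D\le2\cdot3^D$ by (3).

So the root uses $q$. By (1), the inverter pays at least $3^D\ge2k^2\cdot2^D=kK$. Moving to $z$ is $\alpha$-improving for her, a contradiction.

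*Case 2: The inverter does not use $q$.* We show that no node uses her output. In each step we apply (off) and Lemma 4.

- A leaf $v$ has $P(q)\le(1+\Lambda)^D\le2$ and $P(e_v)\ge\beta_0\ge2k$.
- A node $v$ in layer $0<t<T$, whose children avoid their outputs, has $P(I)=k\pi_{t-1}$ and $P(e_v)\ge\beta_t\ge k^2\pi_{t-1}$.
- The root has $P(I)=k\pi_{T-1}$ and $P(q)\ge1\ge k^2\pi_{T-1}$.

So the root does not use $q$. The inverter then has $P(q)\le(2+\Lambda)^D\le2\cdot2^D=K/k$. By Lemma 3 she uses $z$ and pays at least $K$. Moving to $q$ is $\alpha$-improving for her, a contradiction. ∎

**Corollary 2.** *For every strategy space $\mathcal S$, the threshold of $\mathcal S$-games is exactly $\kappa(\mathcal S)$. Moreover:*

1. *If the minimal members of $\mathcal S$ are not the bases of a matroid, the threshold is at least $2$, already for polynomial $\mathcal S$-games of degree $120$.*
2. *For $r\ge2$, the threshold of games with strategies of size at most $r$ is exactly $r$, already for polynomial games of degree $d(r)$.*
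3. *For $d\ge120$, the threshold of polynomial $\mathcal S$-games of degree $d$ lies between $\min\{\kappa(\mathcal S),\Omega(d/\log^2d)\}$ and $\min\{\kappa(\mathcal S),d\}$.*

*Proof.* The first statement combines Theorems 1 and 2. Item 1 uses Lemma 2 and $d(2)=120$. For item 2, use Corollary 1 and the space $\{\{1,\dots,r\},\{r+1\}\}$, whose exchange number is $r$. For item 3, the largest $k$ with $d(k)\le d$ is $\Omega(d/\log^2d)$, and polynomial games of degree $d$ have $d$-PNE [2]. ∎

## 5 Hardness of Existence

We now let a Boolean formula control the price of $z$. If the formula is satisfiable, the inverter can stay on $z$ cheaply. Otherwise her price for $z$ is forced up to $K$.

**Theorem 3.** *Fix $\mathcal S$, $k$ and $\alpha$ as in Theorem 2. Given a polynomial $\mathcal S$-game of degree $d(k)$, it is NP-hard to distinguish whether it has an exact equilibrium or has no $\alpha$-PNE. For rational $\alpha$, deciding whether such a game has an $\alpha$-PNE is NP-complete.*

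*Proof.* We reduce from 3-SAT. Let the formula have $\mu$ clauses with three literals each. Define
$$u_1=4k-2,\quad u_2=ku_1,\quad u_3=3\mu k2^Du_2,\qquad Y=(k+1)K,\quad R=(4/3)^DY.$$
By (1), $R\ge kY$.

Start from $\mathcal G$. Add a resource $y$, a resource $r_\gamma$ for each clause $\gamma$, and a resource $a_\ell$ for each literal $\ell$. Their costs, and the new cost of $z$, are
$$c_z(x)=2^{D-1}x,\qquad c_y(x)=\frac{Kx}{u_1},\qquad c_{r_\gamma}(x)=Y\left(\frac x{3u_2}\right)^D,\qquad c_{a_\ell}(x)=\frac{kRx}{u_3}.$$
Add the following gates, and choose the cost of blocked resources for the enlarged game.

| Gate | Input | Output | Weight |
|---|---|---|---|
| variable $\xi$ | $a_\xi$ | $a_{\neg\xi}$ | $u_3$ |
| occurrence of $\ell$ in $\gamma$ | $a_\ell$ | $r_\gamma$ | $u_2$ |
| clause $\gamma$ | $r_\gamma$ | $y$ | $u_2$ |
| collector | $y$ | $z$ | $u_1$ |

Since $\mathcal G$ has constant size, this takes polynomial time. We will use the values
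$$c_z(u_1+2)=K,\qquad c_y(u_1+u_2)=Y,\qquad c_{r_\gamma}(2u_2)=2^{-D}R,\qquad c_{r_\gamma}(4u_2)=R.$$

*Case 1: The formula is unsatisfiable.* Suppose that there is an $\alpha$-PNE. Each variable gate uses the resource of at least one of her two literals. Declare one such literal false. The resulting assignment violates some clause $\gamma$.

The three occurrence gates of $\gamma$ have input price at least $kR$ and output price at most $R$. By (on), they all use $r_\gamma$. If no clause gate used $y$, the gate of $\gamma$ would have input price $R\ge kY$ and output price at most $Y$, contradicting (on). So some clause gate uses $y$.

The collector thus has input price at least $Y>kK$ and output price at most $K$, so she uses $z$. The inverter's price for $z$ is now exactly $K$, and the proof of Theorem 2 gives a contradiction.

*Case 2: The formula is satisfiable.* Fix a satisfying assignment. Each variable gate plays the resource of her false literal. The inverter and the occurrence gates of false literals play their outputs. All other gates play their inputs. Every $r_\gamma$ then has load at most $3u_2$, and we obtain:

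| Gate | Current cost | Price of the other option |
|---|---|---|
| variable | $kR$ | $\ge kR$ |
| occurrence of a false literal | $\le Y$ | $\ge kR$ |
| occurrence of a true literal | $\le kR\cdot3\mu u_2/u_3=2^{-D}R$ | $\ge2^{-D}R$ |
| clause | $\le Y$ | $Y$ |
| collector | $K$ | $K$ |
| inverter | $2^D$ | $\ge2^D$ |

For the tree nodes, the inputs are cheaper than the output, by the estimates in Case 2 of Theorem 2. So every gate plays a best response, and the profile is an exact equilibrium.

For rational $\alpha$, membership in NP follows by checking all deviations from a given profile. ∎

## 6 Games with Few Resources

In this section costs are arbitrary nondecreasing functions, and our parameter is the number $m$ of resources. The number of players is unrestricted. We first show how to turn an improvement cycle into a nonexistence instance.

Consider profiles $\mathbf s^0,\dots,\mathbf s^{\rho-1}$, indexed modulo $\rho$, with $\mathbf s^t\ne\mathbf s^{t+1}$. The *movers* of round $t$ are the players with $s_i^t\ne s_i^{t+1}$. We call the sequence an *$\alpha$-cycle with $\rho$ rounds* if, starting from any $\mathbf s^t$, each mover's switch to $s_i^{t+1}$ is $\alpha$-improving regardless of which other movers of that round have already switched.

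**Lemma 5.** *If a weighted congestion game with $m$ resources has an $\alpha$-cycle with $\rho$ rounds, then some weighted congestion game with $m+2\rho$ resources has no $\alpha$-PNE. The added resources have step costs with one breakpoint.*

*Proof.* Choose $\delta>0$ so small that each of the finitely many switches above remains $\alpha$-improving when $\delta$ is added to the mover's new cost. Let $C_{\max}$ bound all player costs in the given game, and let $H>\alpha(C_{\max}+\delta)$.

Add resources $g_t$ and $p_t$ for each index $t$. Add a *clock* player with strategies $\{g_t,p_t\}$, whose weight $V$ exceeds the total weight of all other players. The new resources cost $0$ at loads up to $V$. At larger loads, $g_t$ costs $H$ and $p_t$ costs $\delta$. Thus they have positive cost exactly when the clock shares them with someone.

A player who never moves keeps only the strategy that she plays in the cycle. For any other player $i$, a *stay* is a maximal cyclic interval of indices on which $s_i^t$ is constant. We replace her strategy set by one strategy for each stay $J$. If $J$ begins at index $f$, this strategy is
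$$s_i^f\;\cup\;\{p_{f-1}\}\;\cup\;\{g_t:t\notin J\text{ and }t+1\notin J\}.$$

Suppose that there is an $\alpha$-PNE, with the clock on $\{g_t,p_t\}$. A player whose stay contains neither $t$ nor $t+1$ pays at least $H$. The stay containing $t$ would cost her at most $C_{\max}+\delta$. Hence every chosen stay contains $t$ or $t+1$.

On the old resources, the profile is therefore $\mathbf s^t$ with some movers of round $t$ switched. By the choice of $\delta$, any remaining mover would have an $\alpha$-improving move. So all movers have switched, and every chosen stay contains $t+1$.

The movers' stays begin at $t+1$, so they use $p_t$ and the clock pays at least $\delta$. Nobody uses $g_{t+1}$. Nobody uses $p_{t+1}$ either, since a stay beginning at $t+2$ does not contain $t+1$. The clock can thus move to $\{g_{t+1},p_{t+1}\}$ and pay $0$, a contradiction. ∎

**Theorem 4.** *Every weighted congestion game with nondecreasing costs and $m\ge2$ resources has an $(m-1)$-PNE. For every integer $k\ge2$ and every $1\le\alpha<k$, there is a game with $19k+18$ resources and single-breakpoint step costs that has no $\alpha$-PNE. Hence the threshold for games with $m$ resources is $\Theta(m)$.*

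*Proof.* An exchange $(A,b,Z)$ has $|A|\le m-1$, so the first claim follows from Theorem 1.

For the second claim we construct an $\alpha$-cycle. There are $k+1$ *heavy* players $j=1,\dots,k+1$ of weight $W=k(k+1)+1$. For each $j$ there are $k$ *light* players $(j,1),\dots,(j,k)$ of weight $1$. The light players together weigh less than $W$. There are $3k+2$ resources:

- $a_j^0$ and $a_j^1$ for each $j$, with cost $1$ at loads at least $W$, and $0$ otherwise;
- $F=\{f_1,\dots,f_k\}$, each with cost $1$ at loads larger than $W$, and $1/k^2$ otherwise.

For $\sigma\in\{0,1\}$ define the $k$-element set
$$A_j^\sigma=\{a_i^{1-\sigma}:i<j\}\cup\{a_i^\sigma:i>j\}.$$
Heavy player $j$ has strategies $\{a_j^0\}$, $\{a_j^1\}$ and $F$. Light player $(j,\ell)$ has strategies $A_j^0$, $A_j^1$ and $\{f_\ell\}$. We say that group $j$ is *on side $\sigma$* if heavy player $j$ plays $\{a_j^\sigma\}$ and her light players play $A_j^\sigma$.

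Start with all groups on side $0$. Move groups $1,\dots,k+1$ to side $1$ in this order, and then back to side $0$ in the same order. While group $j$ moves from side $\sigma$ to side $1-\sigma$, the other heavy players occupy exactly $A_j^\sigma$, and no other group uses $F$. The group moves in four rounds.

| Round | Movers | From | To | Cost before | Cost after |
|---|---|---|---|---|---|
| 1 | heavy $j$ | $\{a_j^\sigma\}$ | $F$ | $1$ | $1/k$ |
| 2 | all $(j,\ell)$ | $A_j^\sigma$ | $\{f_\ell\}$ | $k$ | $1$ |
| 3 | heavy $j$ | $F$ | $\{a_j^{1-\sigma}\}$ | $k$ | $1$ |
| 4 | all $(j,\ell)$ | $\{f_\ell\}$ | $A_j^{1-\sigma}$ | $1/k^2$ | $0$ |

In rounds 2 and 4, these costs do not depend on which other light players of the group have moved. So this is an $\alpha$-cycle with $8(k+1)$ rounds. Lemma 5 gives a game without an $\alpha$-PNE that has $3k+2+16(k+1)=19k+18$ resources. ∎

## 7 Discussion and Future Directions

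For arbitrarily interweaved copies of a strategy space, the exchange number separates guaranteed existence from NP-hardness. Three questions remain.

First, our lower bounds rely on the freedom to place the copies. For players who route on a common graph we have only the upper bound of Corollary 1, and the exact threshold of a given network is open.

Second, a degree of at least $\kappa$ is needed to reach the threshold $\kappa$, by [2], while $O(\kappa\log^2\kappa)$ is enough. Is a degree linear in $\kappa$ enough for every strategy space?

Third, Theorem 4 places the threshold for $m$ resources between $m/19-O(1)$ and $m-1$. We have not optimized the constant, and its true value is open.
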